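# Between Ex Ante and Interim Rationality: Learning from a Common Prior in Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning model of Fudenberg and He (2020), all sender types are born with the same prior, independent across signals, and then collect different data. We ask which patterns of play across types can result as the prior and the discount factor vary. Aggregate play is always a mixture of static best responses to payoff vectors drawn from the lattices generated by each signal's feasible payoff vectors. For generic payoffs and a totally mixed receiver strategy, this condition, with the vectors bounded above by the true payoffs, describes exactly the closed convex hull of long-run play. For myopic senders, closure under minima replaces the lattice. With vanishing receiver trembles, the same conditions generically characterize the learnable pure outcomes that are strict for the receiver. In generic entry games where a mixture of at least three responses strictly deters entry, experiments can approximate every rationality-compatible belief and no other.

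JEL classification codes: C72, C73, D83

## 1 Introduction

A receiver who knows the sender's payoffs can reason about her play in two ways. Interim reasoning lets each type hold her own conjecture about the receiver, so it says nothing about how the choices of different types are related. Ex ante reasoning gives all types one conjecture. This second assumption lies behind refinements such as divinity (Banks and Sobel, 1987), which compare the types' incentives against a common response.

Learning fits neither description. In Fudenberg and He (2020), senders start from a common prior, but different types try different signals and come to believe different things. That paper accordingly lets receivers entertain ex ante dominated sender strategies (its Section 4.2). Yet it also proves that one implication of ex ante reasoning survives learning: a type that is more *rationally compatible* with a signal sends it at least as often (its Lemma 1 and Proposition 3).

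This paper asks how much of ex ante reasoning survives. Put differently, what can be deduced about the senders' aggregate play by someone who knows their payoffs, and knows that they share a prior, but knows neither the prior nor their patience?

To state the answer, view a conjecture about the response to a signal as a vector of payoffs, one for each type. Close the set of these vectors under coordinatewise minimum and maximum. Call a pure strategy *lattice-rational* if it is a best response to one such vector for each signal. Call it a *lattice response* to the receivers' play if the vectors can be chosen below the true payoffs. Minima appear because types can abandon a signal at different dates. Maxima appear because types can try a signal in the hope of different responses.

Theorem 1 shows that aggregate play is a mixture of lattice-rational strategies for every regular prior, discount factor, and survival probability. As lifetimes grow, it becomes a mixture of lattice responses. Theorem 2 is a converse: every strict lattice response to a totally mixed receiver strategy is approximately the long-run play of patient senders with a suitable prior. For generic payoffs and totally mixed receiver play, we thus obtain every linear restriction on long-run sender play that does not depend on the prior or on patience. The same results hold for myopic senders if only minima are allowed.

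Theorem 3 lets the receivers learn as well, with a vanishing share of them trembling. Among pure outcomes that are strict for the receiver, it generically identifies those that can be learned.

The resulting notion is nested between two familiar ones:

$$\text{ex ante best responses}\ \subseteq\ \text{lattice-rational strategies}\ \subseteq\ \text{strategies respecting compatibility}.$$

The first inclusion is an equality when all types rank conjectures alike, as in standard job-market signaling. Example 1 shows that the second can be strict, so learning restricts play even when compatibility ranks no two types. Example 2 shows that the first can be strict. It has a non-Nash outcome that patient senders can learn but myopic senders cannot, whatever their prior.

Theorem 4 turns to off-path beliefs, holding the receivers' play fixed. Suppose that play is pure on the path, gives the senders strict incentives, and mixes at least three actions after an unused signal. Then any belief that passes the pairwise test behind divinity is approximately the true distribution of experimenters under some prior. In generic entry games, this makes the belief restriction in Fudenberg and He's rationality-compatible equilibrium (RCE) exact.

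### 1.1 Related Literature

The steady-state model is due to Fudenberg and Levine (1993). Fudenberg and He (2018, 2020, 2021) derive pairwise comparisons of experimentation frequencies that hold at every discount factor. Theorem 1 implies the comparison in their 2020 paper and adds restrictions that involve three or more types. We use two of their ideas: writing a Gittins index in terms of payoffs against mixed responses, and coupling the types through common response sequences. Clark and Fudenberg (2021) obtain a stronger refinement than compatibility by adding cheap talk and initially trusting receivers.

The sharpest result we know on off-path beliefs is in Fudenberg and He (2026). They fix the priors, let patience and lifetimes grow at comparable rates, and find that each type experiments in inverse proportion to a Kullback–Leibler divergence. The prior washes out in that limit. We study the range of behavior before it does. Our priors depend on the discount factor, so our sufficiency results are not claims about patient stability.

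Fudenberg and Tirole (1991, Section 6.6) discuss ex ante and interim dominance. Dekel, Fudenberg, and Levine (2004) observe that permanent types can end up with different beliefs. Deb and Renou (2021) characterize the choices of agents with unknown preferences who see the same exogenous information. Here preferences are known and information is private and chosen.

Several of our tools have antecedents. Running minima of indices come from Whittle (1980) and Weber (1992). Lemma 2 is a bandit counterpart of the reduction of sequential search to discrete choice in Kleinberg, Waggoner, and Weyl (2016), Armstrong (2017), and Choi, Dai, and Kim (2018). Chang and Lai (1987) and Russo (2021) relate patient indices to upper confidence bounds, and Lemma 1 gives a version that is uniform over priors. That sublattices of a product are determined by pairs of coordinates is classical (Baker and Pixley, 1975; Topkis, 1976).

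## 2 Lattice Responses in Signaling Games

### 2.1 Notation

The sets of types $\Theta$, signals $S$, and actions $A$ are finite. The type distribution $\lambda$ has full support, and the sender's and receiver's payoffs are $u_1(\theta,s,a)$ and $u_2(\theta,s,a)$. Let $A_s$ be the set of actions that are optimal after $s$ for some belief about the type.

A *conjecture* about $s$ is an element of $\Delta(A_s)$. A sender with payoff information knows that the receivers' strategy $\pi_2=(\pi_2^s)_s$ lies in $\Pi_2^\bullet=\prod_s\Delta(A_s)$. We call $\pi_2$ *totally mixed* if each $\pi_2^s$ has support $A_s$. Write

$$u^s(q)=\big(u_1(\theta,s,q)\big)_{\theta\in\Theta}\in\mathbb R^\Theta,\qquad U_s=\{u^s(q):q\in\Delta(A_s)\}.$$

Vector inequalities, minima $\wedge$, and maxima $\vee$ are coordinatewise. A scalar added to a vector is added to every coordinate, and distances between distributions are in the $\ell^1$ norm. A pure sender strategy is a map $f:\Theta\to S$. A *mixture* is a convex combination of pure strategies, viewed as behavior strategies.

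A game is *monotone* if every $U_s$ is totally ordered. It is an *entry game* if $S=\{\mathbf{In},\mathbf{Out}\}$ and the sender's payoff from **Out** does not depend on the action.

A statement holds for *generic* payoffs if, starting from any game, it holds after adding constants $c(\theta,s)$ to $u_1(\theta,s,\cdot)$ for Lebesgue-almost every $c\in\mathbb R^{\Theta\times S}$. Such perturbations preserve both classes of games.

### 2.2 Lattice and Meet Responses

**Definition 1.** A conjecture $q$ about $s$ is a *$(\theta,\theta')$-witness* for $w\in\mathbb R^\Theta$ if
$$u^s_\theta(q)\le w_\theta\quad\text{and}\quad u^s_{\theta'}(q)\ge w_{\theta'}.$$
The set $L_s$ consists of the vectors that have a witness for every pair $(\theta,\theta')$, including pairs with $\theta=\theta'$. The set $M_s$ consists of those whose witnesses can be chosen to depend on $\theta$ alone.

A vector lies in $U_s$ exactly when one conjecture is a witness for all pairs. Hence $U_s\subseteq M_s\subseteq L_s$.

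**Definition 2.** A pure strategy $f$ is *lattice-rational* if there are $w^s\in L_s$ such that
$$w^{f(\theta)}_\theta\ge w^s_\theta\qquad\text{for all }\theta\text{ and all }s\ne f(\theta).\tag{1}$$
It is a *lattice response to $\pi_2$* if these vectors can be chosen with $w^s\le u^s(\pi_2^s)$ for all $s$. It is a *meet response to $\pi_2$* if, in addition, they can be chosen with $w^s\in M_s$. A response of either kind is *strict* if the vectors can be chosen to make all the inequalities in (1) strict.

Whether $f$ has any of these properties is a linear programming problem in the vectors and their witnesses.

**Proposition 1.**

(a) *The sets $M_s$ and $L_s$ are compact and convex. $M_s$ is the closure of $U_s$ under $\wedge$, and $L_s$ is its closure under $\wedge$ and $\vee$.*

(b) *A strict lattice (meet) response to $\pi_2$ is a strict lattice (meet) response to every nearby strategy.*

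(c) *Fix $\pi_2$. For generic payoffs, every lattice (meet) response to $\pi_2$ is strict.*

All proofs are in the Appendix.

### 2.3 Examples

Each example has three equally likely types, $0$, $1$, and $2$.

**Example 1.** There are two signals, $s$ and $r$. Each has two undominated responses, **Low** and **High**. Sender payoffs are as follows.

| | $s$, Low | $s$, High | $r$, Low | $r$, High |
|---|---|---|---|---|
| type 0 | 2 | 8 | 0 | 12 |
| type 1 | 1 | 11 | 0 | 12 |
| type 2 | 5 | 7 | 0 | 12 |

The ranking of the types' payoffs from $s$ reverses between **Low** and **High**, so compatibility ranks no two types.

However, both sets of feasible vectors are totally ordered, so taking minima and maxima adds nothing. Every $w\in L_s$ therefore has $w_0=\frac12(w_1+w_2)-1$, and every vector in $L_r$ has equal coordinates. A lattice-rational strategy that assigns $s$ to type 0 must also assign it to type 1 or type 2. By Theorem 1, aggregate play always satisfies
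$$\pi_1(s\mid0)\le\pi_1(s\mid1)+\pi_1(s\mid2).$$
Whatever the prior, patience, and survival probability, at most half of those who send $s$ have type 0. ◆

**Example 2.** In this entry game, **Out** pays the sender 0. After **In**, the receiver gets 2 from $a_0$. For $i=1,2$, he gets 3 from $a_i$ against type $i$ and 0 against the other types. Sender payoffs from **In** are as follows.

| | $a_0$ | $a_1$ | $a_2$ |
|---|---|---|---|
| type 0 | 3 | −1 | −1 |
| type 1 | 2 | 2 | −6 |
| type 2 | 2 | −6 | 2 |

Let $f$ assign **In** to types 1 and 2 only. The receiver's unique best response is $a_0$, so the type that stays out is the one that would gain most by entering.

Every $w\in M_{\mathbf{In}}$ has $w_0\ge\frac12(w_1+w_2)+1$. Hence $f$ is neither an ex ante best response nor a meet response to anything. But it is a strict lattice response to $a_0$, because
$$u^{\mathbf{In}}(a_1)\vee u^{\mathbf{In}}(a_2)=(-1,2,2)\le u^{\mathbf{In}}(a_0).$$
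By Theorem 3, patient senders can learn this outcome and myopic senders cannot.

For intuition, suppose senders are nearly sure that receivers either always play $a_1$ or always play $a_2$. Type 0 has nothing to hope for. Patient senders of types 1 and 2 enter to find out which is true, and stay when they meet $a_0$. ◆

## 3 Comparison to Dominance and Compatibility

Fudenberg and He (2020) write $\theta'\succsim_s\theta''$ if $s$ is a strict best response for $\theta'$ to every $\pi_2\in\Pi_2^\bullet$ to which it is a weak best response for $\theta''$.

**Proposition 2.**

(a) *If $f$ is lattice-rational, $\theta'\succsim_s\theta''$, and $f(\theta'')=s$, then $f(\theta')=s$.*

(b) *In a monotone game, $f$ is lattice-rational if and only if all types best respond to a single $\pi_2\in\Pi_2^\bullet$.*

(c) *Suppose $U_s$ is totally ordered, or $|\Theta|\le2$, or $|A_s|\le2$. If $w\in L_s$ and $w\le u^s(\alpha)$ for some conjecture $\alpha$, then $w\in M_s$.*

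By part (c), lattice and meet responses can differ only if there are at least three types and some signal has at least three undominated responses. Example 2 is therefore as small as possible.

## 4 The Learning Model

### 4.1 Agents and Aggregate Play

We use the model of Fudenberg and He (2020). A continuum of senders and receivers are randomly matched each period. Each agent survives to the next period with probability $\gamma\in[0,1)$ and discounts by $\delta\in[0,1)$. Put $\beta=\delta\gamma$.

A sender keeps her type for life, believes that the receivers' aggregate strategy is fixed, and sees only the response to the signal she sends. All types are born with the same *regular* prior $g=\prod_sg^s$. This means that each $g^s$ is a density that is continuous and positive on the relative interior of $\Delta(A_s)$, or a point mass if $|A_s|=1$.

Each type follows a deterministic optimal policy, with ties broken in any way. Against $\pi_2$, the *aggregate sender response* is
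$$\mathscr R_1^{g,\delta,\gamma}[\pi_2](s\mid\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(\text{type }\theta\text{ sends }s\text{ at age }t\mid\text{alive at age }t).$$
A *long-run response to $\pi_2$* is a limit of $\mathscr R_1^{g,\delta,\gamma_k}[\pi_2]$ as $\gamma_k\to1$, for some fixed regular $g$ and fixed $\delta$.

Receivers see the sender's type and signal after each match and best respond to their posteriors. Their aggregate response $\mathscr R_2[\pi_1]\in\Pi_2^\bullet$ is the corresponding average over ages. Both aggregate responses are uniformly convergent series of polynomials, so they are continuous. Receivers' learning matters only in Section 5.3.

From now on we rescale $u_1$ to take values in $[0,1]$.

### 4.2 Index Vectors

Let $\nu$ be a belief about the response distribution $q$ after $s$. Given $q$, the responses $a_0,a_1,\dots$ are independent draws from $q$. The Gittins index of $s$ for type $\theta$ is
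$$I_\theta(\nu)=\sup_{\tau\ge1}\frac{\mathbb E_\nu\sum_{t<\tau}\beta^tu^s_\theta(a_t)}{\mathbb E_\nu\sum_{t<\tau}\beta^t},$$
where $\tau\le\infty$ ranges over stopping times. A policy is optimal if and only if it always sends a signal with the highest current index (Gittins, 1979). We study the vector $I(\nu)=(I_\theta(\nu))_\theta$.

**Lemma 1.** *Let $\xi\in(0,1)$.*

(a) *$I(\nu)\in L_s$. Also $I(\nu)\ge u^s(\mathbb E_\nu q)$, with equality if $\beta=0$.*

(b) *If $z\ge0$ and $\nu\{u^s_\theta(q)>z\}\le\xi(1-\beta)$, then $I_\theta(\nu)\le z+\xi$.*

(c) *There is a constant $C_\xi$, depending only on $\xi$, such that $\nu\{u^s_\theta(q)\ge z\}\ge C_\xi(1-\beta)$ implies $I_\theta(\nu)\ge z-\xi$.*

## 5 Lattice Responses and Long-Run Play

### 5.1 Lattice Rationality Is Necessary

For each signal $s$, draw an infinite sequence of responses from $\pi_2^s$, and an integer $N_s\ge0$ with $\mathbb P(N_s\ge n)=\gamma^n$. All draws are independent. Let $I^s(n)$ be the index vector after the first $n$ responses to $s$, and define
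$$W^s=\bigwedge_{0\le n\le N_s}I^s(n).$$

**Lemma 2.** *There is a random pure strategy $F$ such that, for all $\theta$ and $s$,*
$$\mathbb P(F(\theta)=s)=\mathscr R_1^{g,\delta,\gamma}[\pi_2](s\mid\theta)\qquad\text{and}\qquad W^{F(\theta)}_\theta\ge W^s_\theta .$$

So a population of learners acts as if all types faced one static problem with random payoffs.

**Theorem 1.** *Fix a regular prior $g$ and $\delta\in[0,1)$.*

(a) *For every $\gamma$ and $\pi_2\in\Pi_2^\bullet$, $\mathscr R_1^{g,\delta,\gamma}[\pi_2]$ is a mixture of lattice-rational strategies.*

(b) *Suppose $\gamma_k\to1$, $\pi_{2,k}\to\pi_2$, and $\mathscr R_1^{g,\delta,\gamma_k}[\pi_{2,k}]\to\pi_1$. Then $\pi_1$ is a mixture of lattice responses to $\pi_2$. If $\delta=0$, it is a mixture of meet responses to $\pi_2$.*

Together with Proposition 2(a), part (a) gives Lemma 1 of Fudenberg and He (2020). Example 1 shows that it is strictly stronger.

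### 5.2 Strict Lattice Responses Are Sufficient against Mixed Play

Say that $f$ is *$\epsilon$-attained against $\pi_2$ at $\delta$* if there are a regular prior $g$, a neighborhood $V$ of $\pi_2$, and $\bar\gamma<1$ such that
$$\mathscr R_1^{g,\delta,\gamma}[\pi_2'](f(\theta)\mid\theta)\ge1-\epsilon\qquad\text{for all }\theta,\ \pi_2'\in V,\ \gamma\in[\bar\gamma,1).$$

**Theorem 2.** *Let $\epsilon>0$.*

(a) *A strict meet response to any $\pi_2$ is $\epsilon$-attained against $\pi_2$ at every $\delta\in[0,1)$.*

(b) *A strict lattice response to a totally mixed $\pi_2$ is $\epsilon$-attained against $\pi_2$ at every $\delta$ close enough to 1.*

Each $w\in L_s$ is a minimum of maxima of feasible vectors. To prove (b), we need a prior under which the index vector visits each of these maxima in turn. The difficulty is that the data are i.i.d. and cannot be chosen. Moreover, no coordinate may dip below $w$ between visits, since one dip can lose a type for good.

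The next lemma does this. Fix a signal, drop its superscript, and fix $\alpha\in\Delta(A_s)$. Call a conjecture *refutable* if it gives probability zero to some action in the support of $\alpha$. A sample of size $n$ with count vector $\mathbf n$ is *$(\zeta,T)$-typical* if $\|\mathbf n-n\alpha\|\le\zeta\max\{n,T\}$.

**Lemma 3.** *Let $Q_1,\dots,Q_m$, with $m\ge1$, be nonempty finite sets of refutable conjectures. Put $Q_{m+1}=\{\alpha\}$ and $v^j=\bigvee_{q\in Q_j}u(q)$. For each $\xi\in(0,1)$ there is $\zeta>0$ with the following property. For every even $T\ge2$ and every $\delta$ close enough to 1 given $T$, there is a regular prior such that, for all $\gamma\in[\delta,1)$ and after every $(\zeta,T)$-typical sample of size $n$:*

(a) *$I(n)\ge v^j-\xi$, where $j=\min\{\lfloor n/T\rfloor+1,\,m+1\}$;*

(b) *$I(n)\le v^j+\xi$ if $n=(j-\frac12)T$ with $j\le m$;*

(c) *$I(n)\le u(\alpha)+\xi$ if $n\ge(m+\frac12)T$.*

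We call the sample sizes associated with $j$ in part (a) *stage $j$*. A small perturbation of a refutable conjecture can be made to lose likelihood at any sufficiently fast rate, with almost no effect on payoffs. We give the earlier sets $Q_j$ more prior weight and faster rates, so that they take turns in the lead. Sampling noise makes the weights within a set very unequal. By Lemma 1(c), however, a patient sender acts on any hope whose probability is well above $1-\beta$.

**Corollary 1.**

(a) *Fix a totally mixed $\pi_2$. For generic payoffs, the closed convex hull of the long-run responses to $\pi_2$ is the set of mixtures of lattice responses to $\pi_2$.*

(b) *Fix any $\pi_2$. For generic payoffs, the closed convex hull of the long-run responses with $\delta=0$ is the set of mixtures of meet responses to $\pi_2$. If every signal satisfies one of the conditions in Proposition 2(c), the same holds at each fixed $\delta$.*

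(c) *Suppose each $A_s$ contains an action that is best in $A_s$ for all types. For generic payoffs, the closed convex hull of all aggregate sender responses, over all regular $g$ and all $\delta$, $\gamma$, and $\pi_2$, is the set of mixtures of lattice-rational strategies.*

The convex hull describes a population divided into groups that differ in prior and patience but have the same distribution of types. It also determines every linear inequality that holds for a single group regardless of those parameters.

### 5.3 Steady States

Now let receivers learn too, except for a share $\eta$ who play the strategy $\upsilon$ that is uniform on each $A_s$. A steady state satisfies
$$\pi_1=\mathscr R_1[\pi_2],\qquad\pi_2=(1-\eta)\mathscr R_2[\pi_1]+\eta\upsilon.$$
A profile is *$(\delta,\eta)$-stable* if it is a limit of steady states as $\gamma\to1$, under fixed priors that are regular in the sense of Fudenberg and He (2020). The case $\eta=0$ is their $\delta$-stability.

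A *pure path* consists of a strategy $f$ and an action $a_s\in A_s$ for each $s\in f(\Theta)$. It is *strict for the receiver* if each $a_s$ is the unique best response to $\lambda(\cdot\mid f^{-1}(s))$. It is *learnable* if its outcome is the limit of the outcomes of $(\delta_k,\eta_k)$-stable profiles with $\eta_k\to0$, where $\delta_k$ and the priors may vary with $k$. It is *myopically learnable* if we can take every $\delta_k=0$.

At a signal that $f$ does not use, we can always take $w^s=\underline w^s:=\bigwedge_{a\in A_s}u^s(a)$ in Definition 2. So whether $f$ is a lattice or meet response to $\pi_2$ depends only on the receivers' play at the signals $f$ uses. We may therefore speak of responses to $(a_s)$.

**Theorem 3.** *Consider a pure path that is strict for the receiver. If $f$ is a strict lattice response to $(a_s)$, the path is learnable. If the path is learnable, $f$ is a lattice response to $(a_s)$. The same implications relate meet responses to myopic learnability. For generic payoffs, such a path is therefore learnable if and only if $f$ is a lattice response, and myopically learnable if and only if $f$ is a meet response.*

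## 6 Off-Path Beliefs

Long-run play does not reveal who experiments with a signal that everyone eventually abandons. Lemma 3 also addresses this question.

Let $f(\theta)$ be each type's unique best response to a strategy $\pi_2\in\Pi_2^\bullet$ that is pure at the signals $f$ uses. Let $u^*_\theta$ be the resulting payoff, and let $s\notin f(\Theta)$. Call $p\in\Delta(\Theta)$ *pairwise divine* at $s$ if:

1. whenever $p(\theta)>0$, some conjecture $q$ has $u^s_\theta(q)>u^*_\theta$; and
2. whenever $p(\theta')/\lambda(\theta')>p(\theta)/\lambda(\theta)$, some conjecture $q$ has $u^s_{\theta'}(q)>u^*_{\theta'}$ and $u^s_\theta(q)<u^*_\theta$.

**Theorem 4.** *In this setting, suppose $\pi_2^s$ has at least three actions in its support. Let $p$ be pairwise divine at $s$, and let $\epsilon>0$. For every $\delta$ close enough to 1, there is a regular prior $g$ such that $\mathscr R_1^{g,\delta,\gamma}[\pi_2]\to f$ as $\gamma\to1$. Moreover, for all $\gamma$ close enough to 1, signal $s$ is sent with positive probability and the distribution of its senders' types is within $\epsilon$ of $p$.*

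When some type could gain from $s$, RCE permits the beliefs that satisfy two conditions. They give probability zero to types with $\max_qu^s_\theta(q)<u^*_\theta$, and they have $p(\theta')/\lambda(\theta')\ge p(\theta'')/\lambda(\theta'')$ whenever $\theta'\succsim_s\theta''$.

**Corollary 2.** *Consider a generic entry game in which some type could gain from* **In**. *Suppose the response to* **In** *strictly deters every type and has at least three actions in its support. As the regular prior, $\delta$, and $\gamma$ vary, the closure of the set of type distributions among entrants is exactly the set of beliefs that RCE permits.*

**Example 3.** Change the sender's payoffs from **In** in Example 2 to the following.

| | $a_0$ | $a_1$ | $a_2$ |
|---|---|---|---|
| type 0 | −3 | 1 | 1 |
| type 1 | −2 | 6 | −2 |
| type 2 | −2 | −2 | 6 |

Let the receivers play a totally mixed response close to $a_0$. Whenever type 0 weakly gains from entry, another type strictly gains. Universal divinity therefore gives type 0 probability zero. For the same reason, the formula of Fudenberg and He (2026) gives her probability at most $1/2$.

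But certainty of type 0 is pairwise divine: $a_2$ attracts her and repels type 1, while $a_1$ attracts her and repels type 2. So at every high enough discount factor, there is a prior under which almost all entrants have type 0. ◆

## 7 Conclusion

A common prior ties the sender types together even after their experiences diverge. They act as if they evaluated each signal by a single payoff vector, drawn from the lattice generated by the feasible ones. In monotone games this is the same as sharing a conjecture. In other games patience can add patterns of play, so a cross-section of choices can reveal that senders with a common prior experiment deliberately.

The converses have limits. Corollary 1 describes convex hulls, and does not say which mixtures a single prior can generate. Theorem 4 holds the receivers' play fixed. Against play that is not totally mixed, we have not determined which lattice responses beyond the meet responses are attainable. Finally, our priors are multimodal and very uneven, so shape restrictions on priors may give sharper predictions.

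## A Appendix

### A.1 Proof of Proposition 1

(a) Each set is the projection of a polyhedron in the space of vectors and witnesses. The pairs with $\theta=\theta'$ bound $w$, so both sets are compact and convex.

Let $w,w'\in L_s$ and fix $(\theta,\theta')$. A witness for whichever vector has the smaller $\theta$ coordinate is a witness for $w\wedge w'$. A witness for whichever has the larger $\theta'$ coordinate is a witness for $w\vee w'$. So $L_s$ is closed under both operations. The first choice depends only on $\theta$, so $M_s$ is closed under $\wedge$.

Conversely, let $w\in L_s$ have witnesses $q_{\theta\theta'}$, and put $v^\theta=\bigvee_{\theta'}u^s(q_{\theta\theta'})$. Then
$$v^\theta\ge w\quad\text{and}\quad v^\theta_\theta=w_\theta,\qquad\text{so}\qquad w=\bigwedge_\theta v^\theta.\tag{2}$$
If the witnesses depend only on $\theta$, each $v^\theta$ lies in $U_s$.

(b) For $\tilde\pi_2$ near $\pi_2$, replace $w^s$ by $w^s\wedge u^s(\tilde\pi_2^s)$. This vector is close to $w^s$, and by (a) it stays in $L_s$ (or $M_s$).

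(c) Adding $c$ translates $L_s$, $M_s$, and $u^s(\pi_2^s)$ by $c(\cdot,s)$. By (a), the set $K$ of vectors $c$ for which a given $f$ is a lattice (meet) response is therefore convex. If $c$ is interior to $K$, we can lower every $c(\theta,f(\theta))$ slightly and remain in $K$, so $f$ is strict at $c$. The boundary of a convex set is null, and there are finitely many $f$. ∎

### A.2 Proof of Proposition 2

(a) Let $(w^r)_{r\in S}$ satisfy (1). Let $\pi_2^s$ be a $(\theta',\theta'')$-witness for $w^s$. For $r\ne s$, let $\pi_2^r$ be a $(\theta'',\theta')$-witness for $w^r$. Then
$$u^s_{\theta''}(\pi_2^s)\ge w^s_{\theta''}\ge w^r_{\theta''}\ge u^r_{\theta''}(\pi_2^r)\qquad\text{for all }r\ne s.$$
Compatibility now gives the middle inequality in
$$w^s_{\theta'}\ge u^s_{\theta'}(\pi_2^s)>u^r_{\theta'}(\pi_2^r)\ge w^r_{\theta'}.$$
Hence $f(\theta')=s$.

(b) A totally ordered set is closed under $\wedge$ and $\vee$, so $L_s=U_s$. This also proves (c) when $U_s$ is totally ordered, which includes the case of one type.

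(c) Fix $\theta$. Suppose there is exactly one other type $\theta'$. On the segment from a $(\theta,\theta')$-witness to $\alpha$, we have $u^s_{\theta'}\ge w_{\theta'}$ throughout, and $u^s_\theta=w_\theta$ at some point. That point is a witness for both $(\theta,\theta)$ and $(\theta,\theta')$.

Suppose instead that $|A_s|\le2$. Let $q$ be the point of the interval $\{u^s_\theta\le w_\theta\}$ closest to $\alpha$. For every $\theta'$, it lies between $\alpha$ and a $(\theta,\theta')$-witness, so $u^s_{\theta'}(q)\ge w_{\theta'}$. ∎

### A.3 Proof of Lemma 1

(a) Each $\tau$ defines a conjecture $q_\tau$, with $q_\tau(a)$ proportional to $\mathbb E_\nu\sum_{t<\tau}\beta^t\mathbf 1\{a_t=a\}$. We have $I_\theta(\nu)=\sup_\tau u^s_\theta(q_\tau)$. So $I(\nu)$ is a limit of finite maxima of elements of $U_s$, and it lies in $L_s$. If $\tau=1$ or $\beta=0$, then $q_\tau=\mathbb E_\nu q$.

(b) Write $u=u^s_\theta$. The event $\{t<\tau\}$ depends only on responses before $t$. Hence
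$$\mathbb E_\nu\sum_{t<\tau}\beta^t(u(a_t)-z)=\mathbb E_\nu\sum_{t<\tau}\beta^t(u(q)-z)\le\frac{\nu\{u>z\}}{1-\beta}\le\xi.$$
The denominator in the index is at least 1, and the claim follows.

(c) We may assume $\xi<z\le1$. Put $X_t=u(a_t)-z+\xi\ge-1$ and $Y_n=\sum_{t<n}X_t$. Choose $b>0$ with $\sum_{n\ge1}e^{-4b\xi-2n\xi^2}\le\frac12$, and let $\tau$ be the first $n$ with $Y_n<-b$. On every path, summation by parts gives
$$\sum_{t<\tau}\beta^tX_t=(1-\beta)\sum_{n\ge1}\beta^{n-1}Y_{\min\{n,\tau\}}\ge-(b+1).$$

Condition on any $q$ with $u(q)\ge z$. Hoeffding's inequality gives $\mathbb P(Y_n<-b)\le e^{-2(b+n\xi)^2/n}$, so $\tau=\infty$ with probability at least $\frac12$. The conditional expectation of the sum is then
$$(u(q)-z+\xi)\,\mathbb E_q\sum_{t<\tau}\beta^t\ge\frac{\xi}{2(1-\beta)}.$$
With $C_\xi=2(b+1)/\xi$, the unconditional expectation is nonnegative. Hence $I_\theta(\nu)\ge z-\xi$. ∎

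### A.4 Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Mark each pair $(s,n)$, $n\ge0$, as fatal with probability $1-\gamma$, independently, and let $N_s$ be the first fatal $n$ for $s$. Take one sender of each type. When she sends $s$ for the $(n+1)$st time, she sees the $(n+1)$st response in the sequence for $s$, and she then dies if $(s,n)$ is fatal. Let $F(\theta)$ be the last signal that type $\theta$ sends.

She consults a new mark each period. So, given the response sequences, her last period is age $t$ with probability $(1-\gamma)\gamma^t$. This proves the first claim.

Suppose $F(\theta)=r$, and let $n\le N_r$ satisfy $I^r_\theta(n)=W^r_\theta$. At some date she sent $r$ for the $(n+1)$st time. She was alive then, so she had sent any other signal $s$ some $k\le N_s$ times. Optimality gives $W^r_\theta=I^r_\theta(n)\ge I^s_\theta(k)\ge W^s_\theta$. ∎

*Theorem 1.* By Lemma 1(a) and Proposition 1(a), $W^s\in L_s$, and $W^s\in M_s$ if $\delta=0$. Part (a) follows from Lemma 2.

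For (b), fix $\xi\in(0,1)$. With finitely many outcomes and a full-support prior, the posterior converges weakly to the point mass at the truth almost surely (Freedman, 1963). So there is an $n$ such that the following event has probability above $1-\xi$ under $\pi_2$: for all $s$ and $\theta$, the posterior after $n$ responses gives $\{u^s_\theta>u^s_\theta(\pi_2^s)+\xi\}$ probability at most $\xi(1-\delta)$.

This event involves finitely many responses, so it also has probability above $1-\xi$ under $\pi_{2,k}$ for large $k$. On it, Lemma 1(b) gives $I^s(n)\le u^s(\pi_2^s)+2\xi$, because $1-\beta\ge1-\delta$. Also $\mathbb P(N_s\ge n\text{ for all }s)\to1$.

Thus for large $k$, with probability at least $1-2\xi$, each vector $W^s\wedge u^s(\pi_2^s)$ is within $2\xi$ of $W^s$ in every coordinate. These vectors show that $F$ meets the definition of a lattice response, with (1) relaxed by $2\xi$. There are finitely many pure strategies and the sets $L_s$ are compact. So for small $\xi$, only lattice responses meet the relaxed definition. Hence the probability that $F$ is a lattice response tends to 1. For $\delta=0$, replace $L_s$ by $M_s$. ∎

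### A.5 Proof of Lemma 3

Put $x=1-\delta$, $\rho=\xi/4$, and $\kappa=\rho/(4|A_s|)$. Let $\underline\alpha$ be the smallest positive coordinate of $\alpha$, and set
$$\zeta=\min\Big\{\rho,\ \frac{\underline\alpha}{64m(m+1)}\Big\}.$$
Fix $T$. Every bound on $x$ below is independent of the sample and of $\gamma$.

**Step 1: The prior.** For $1\le j\le m+1$, define
$$c_j=2j(j-1),\qquad k_j=4(m+1-j),\qquad\ell_j(t)=c_j+k_jt.$$
Then $\ell_{j+1}(t)-\ell_j(t)=4(j-t)$. So $\ell_j$ is a lowest line on $[j-1,j]$, and at $t=j-\frac12$ every other line exceeds it by at least 2. For $t\ge m$, every other line exceeds $\ell_{m+1}$ by at least $4(t-m)$.

For $j\le m$ and $q\in Q_j$, choose an action $b$ with $q(b)=0<\alpha(b)$, and put $y=x^{k_j/(T\alpha(b))}$. Let $\mu_{j,q}$ be a continuous density supported on the conjectures $q'$ with
$$\|q'-q\|\le\rho,\qquad y/2\le q'(b)\le y,\qquad q'(a)\ge\kappa\ \text{ for }a\ne b.$$
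This set has nonempty interior for small $x$.

Let $\hat\alpha$ put weight $1-\rho/2$ on $\alpha$ and weight $\rho/2$ on the uniform distribution. Let $\mu_{m+1,\alpha}$ be Dirichlet with parameter vector $x^{-2}\hat\alpha$. Every coordinate of $\hat\alpha$ is at least $2\kappa$, so for small $x$ this density puts at least half its mass on $\{q'\ge\kappa\}$.

Take the prior proportional to $\sum_j\sum_{q\in Q_j}x^{c_j}\mu_{j,q}$. It is regular. Let $J$ be the number of its components.

**Step 2: Posterior weights.** Take a typical sample of size $n$, and put $t=n/T$. Let $Z_{j,q}$ be $x^{c_j}$ times the likelihood of the sample averaged under $\mu_{j,q}$. The posterior weights of the components are proportional to these numbers.

For $j\le m$, the average likelihood lies in $[\kappa^ny^{\mathbf n(b)},\,y^{\mathbf n(b)}]$. For $j=m+1$, it lies in $[\kappa^n/2,\,1]$. Typicality therefore gives, for small $x$,
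$$\left|\frac{\log Z_{j,q}}{\log x}-\ell_j(t)\right|\le\frac{4m\zeta}{\underline\alpha}\max\{t,1\}+\frac{tT\log(1/\kappa)+\log2}{\log(1/x)}\le\frac{\max\{t,1\}}{8(m+1)}.$$
The right side is at most $\frac18$ when $t\le m+1$. This has three consequences.

- If $t\in[j-1,j]$ with $j\le m+1$, each component $\mu_{j,q}$ has posterior weight at least $x^{1/4}/J$.
- If $t=j-\frac12$ with $j\le m$, the components $\mu_{i,q}$ with $i\ne j$ have total weight at most $Jx^{7/4}$.
- If $t\ge m+\frac12$, the components other than $\mu_{m+1,\alpha}$ have total weight at most $Jx^{4(t-m)-t/(4(m+1))}\le Jx^{7/4}$.

**Step 3: Indices.** For $j\le m$, the updated component $\mu_{j,q}$ is still supported within $\rho$ of $q$.

The updated Dirichlet component has mean $(x^{-2}\hat\alpha+\mathbf n)/(x^{-2}+n)$. Once $x^{-2}\ge T$, this is within $\rho+\zeta\le2\rho$ of $\alpha$. Under this component, each $u_\theta$ has variance at most $x^2$. By Chebyshev's inequality, $u_\theta$ is within $3\rho$ of $u_\theta(\alpha)$ except with probability at most $x^2/\rho^2$.

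So for small $x$, throughout stage $j$ the posterior $\nu$ satisfies
$$\nu\{u_\theta\ge v^j_\theta-3\rho\}\ge\frac{x^{1/4}}{2J}\qquad\text{for every }\theta.$$
At the sample sizes in (b), and in (c) with $j=m+1$, it satisfies
$$\nu\{u_\theta>v^j_\theta+3\rho\}\le Jx^{7/4}+\frac{x^2}{\rho^2}\qquad\text{for every }\theta.$$
For $\gamma\ge\delta$ we have $x\le1-\beta\le2x$. When $x$ is small, the first bound exceeds $2C_\rho x$ and the second is below $\rho x$. Parts (c) and (b) of Lemma 1, applied with $\rho$, complete the proof. ∎

### A.6 Proof of Theorem 2

We first bound the probability of atypical samples. Suppose responses are drawn from $\alpha'$ with $\|\alpha'-\alpha\|\le\zeta/2$. By Hoeffding's inequality, the expected number of sizes $n$ at which the sample is not $(\zeta,T)$-typical is at most
$$r_T=\sum_{n\ge1}2|A_s|\exp\Big(-\frac{\zeta^2\max\{n,T\}}{2|A_s|^2}\Big).\tag{3}$$
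For fixed $\zeta$, $r_T\to0$ as $T\to\infty$.

Given $\delta$, say that a prior *$\xi$-caps $s$ at $w$ on $V_s\subseteq\Delta(A_s)$* if there is an $\bar n$ with the following property. For every $\gamma\in[\delta,1)$ and every true response in $V_s$, with probability at least $1-\xi$,
$$I^s(n)\ge w-\xi\ \text{ for all }n,\qquad\text{and}\qquad\bigwedge_{n\le\bar n}I^s(n)\le w+\xi.\tag{4}$$

**Step 1: Caps suffice.** Let $(w^s)$ show that $f$ is a strict response. Choose $\xi<\min\{1,\epsilon\}/(2|S|)$ so that (1) holds with margin greater than $2\xi$. Suppose each $s$ is $\xi$-capped at $w^s$ on $V_s$. We may use a common $\bar n$.

Against any strategy in $\prod_sV_s$, every coordinate of every $W^s$ is within $\xi$ of $w^s$ with probability at least $1-|S|(\xi+1-\gamma^{\bar n})$. In that event $F=f$, by Lemma 2. The probability exceeds $1-\epsilon$ for $\gamma$ near 1.

It remains to cap each signal at $w=w^s$ on a neighborhood of $\alpha=\pi_2^s$, given that $w\le u(\alpha)$.

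**Step 2: Caps in $M_s$, at any $\delta$.** The case $|A_s|=1$ is trivial. Otherwise write $w=\bigwedge_{j=1}^mu(q_j)$. Choose interior conjectures $\hat q_j$ within $\xi/4$ of $q_j$ so that the numbers $k_j=-\sum_a\alpha(a)\log\hat q_j(a)$ are distinct. This is possible because the function defining them is not constant on any open set.

Relabel so that $k_1>\dots>k_m$. Put $c_1=0$ and $c_{j+1}=c_j+j(k_j-k_{j+1})$. Then $c_j+k_jt$ is the unique lowest of these lines at $t=j-\frac12$.

Consider the prior with atoms at the $\hat q_j$ and weights proportional to $e^{-Tc_j}$. Let $E$ be the event that, for every $j$, atom $j$ has posterior weight strictly above $1-\xi(1-\delta)/2$ after $(j-\frac12)T$ responses. By the law of large numbers, we can fix an even $T$ for which $E$ has probability above $1-\xi/2$ under $\alpha$. The same then holds on a neighborhood of $\alpha$.

The event $E$ consists of finitely many samples. So its strict inequalities survive two changes. First, replace the atoms by continuous densities on sufficiently small balls, of radius at most $\xi/4$. Second, add a Dirichlet component with sufficiently small weight. Give it parameters $\Lambda\hat\alpha$, where $\hat\alpha$ is interior and within $\xi/2$ of $\alpha$, and where $\Lambda$ is so large that $r_\Lambda\le\xi/2$ in (3) with $\zeta=\xi/2$. The resulting prior is regular.

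On $E$, Lemma 1(b) gives $I((j-\frac12)T)\le u(q_j)+\xi$ for every $j$. This is the second half of (4).

If every sample is $(\xi/2,\Lambda)$-typical, the mean of the Dirichlet component stays within $\xi$ of $\alpha$. Every updated component then has expected payoff vector at least $w-\xi$. Lemma 1(a) gives the first half of (4). This proves part (a).

**Step 3: Caps in $L_s$, for $\delta$ near 1.** Now $\alpha$ has full support. If $|A_s|\le2$, use Proposition 2(c) and Step 2.

Suppose $|A_s|\ge3$. For each pair $(\theta,\theta')$, choose an extreme point $q_{\theta\theta'}$ of $\{q:u_\theta(q)\le w_\theta\}$ that maximizes $u_{\theta'}$. It is a witness for $w$. The extreme points of a simplex cut by one half-space lie on its edges, so $q_{\theta\theta'}$ uses at most two actions and is refutable.

Apply Lemma 3 with one set $Q_\theta=\{q_{\theta\theta'}:\theta'\in\Theta\}$ for each type, and choose $T$ with $r_T\le\xi$. By (2) and $u(\alpha)\ge w$, both halves of (4) hold whenever all samples are typical. This proves part (b). ∎

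### A.7 Proof of Corollary 1

Theorem 1 gives one inclusion in each part. For the reverse inclusions in (a) and (b), Proposition 1(c) makes all the relevant responses strict. Theorem 2 then places them in the closure of the long-run responses. The last sentence of (b) also uses Proposition 2(c).

For (c), let $\bar\pi_2$ play an action that is best for all types after each signal. Every element of $L_s$ lies below $u^s(\bar\pi_2^s)$. So each lattice-rational strategy is a lattice response to $\bar\pi_2$, and generically a strict one. By Proposition 1(b), it is a strict lattice response to a nearby totally mixed strategy. Theorem 2(b) applies. ∎

### A.8 Proof of Theorem 3

**Step 1: Necessity.** Take stable profiles whose outcomes converge to that of the path. By Theorem 1(b), the sender strategy in each is a mixture of lattice responses to its receiver strategy. These mixtures converge to the pure strategy $f$, so they eventually give it positive weight. By compactness of the sets $L_s$, $f$ is a lattice response to any limit point of the receiver strategies. Every such limit plays $a_s$ at the signals $f$ uses. When every $\delta_k=0$, the same argument applies with $M_s$.

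**Step 2: A cap for unused signals.** We claim that for any $\delta$, any $\xi\in(0,1)$, and any $h>0$, some regular prior $\xi$-caps $s$ at $\underline w^s$ on $\{\alpha:\min_a\alpha(a)\ge h\}$. The first half of (4) always holds for $\underline w^s$.

Let $A_s=\{b_1,\dots,b_m\}$, where we may assume $m\ge2$. Put $n_j=K^{2j-1}$ for $j\le m$. Choose the integer $K>2$ so large that $hK/2\ge m+1$ and that, with probability at least $1-\xi$, every action has frequency at least $h/2$ at every sample size $n_j$. By Hoeffding's inequality, one $K$ works for all $\alpha$ in the set.

For small $y>0$, let $\mu_j$ be a continuous density supported on
$$\{q:\ y^{2K^{-2j}}\le q(b)\le y^{K^{-2j}}\text{ for all }b\ne b_j\},$$
and let $\mu_{m+1}$ be uniform. Take the prior proportional to $\sum_{j=1}^{m+1}y^j\mu_j$.

On the event above, at sample size $n_j$, the unnormalized posterior weight of $\mu_j$ is at least $y^{j+2/K}$. Each later component has weight at most $y^{j+1}$. Each earlier one has weight at most $y^{hK/2}\le y^{j+1}$. So as $y\to0$, the posterior concentrates at $b_j$. For small $y$, Lemma 1(b) gives $I(n_j)\le u^s(b_j)+\xi$ for every $j$. This proves the claim.

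**Step 3: Sufficiency.** Let $f$ be a strict lattice response to $(a_s)$. For small $\eta>0$, Proposition 1(b) shows that it remains one when each $a_s$ is replaced by $\alpha_s=(1-\eta)a_s+\eta\upsilon^s$.

Fix $\epsilon>0$. Cap the signals that $f$ uses on neighborhoods of the $\alpha_s$ as in Section A.6, taking $\delta$ near 1. For a strict meet response, take $\delta=0$. Cap the other signals by Step 2, with $h=\eta/|A|$.

Give the receivers a regular Dirichlet prior. We use Lemma 4 of Fudenberg and He (2020). It states that, for such a prior and a path that is strict for the receiver, there is $\epsilon_1>0$ with the following property: $\mathscr R_2[\pi_1](a_s\mid s)\to1$ as $\gamma\to1$ for each $s\in f(\Theta)$, uniformly over rational sender strategies $\pi_1$ within $\epsilon_1$ of $f$ in every coordinate. Here *rational* means that no type sends a dominated signal. By Theorem 1(a), $\mathscr R_1$ takes rational values.

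Take $\epsilon\le\epsilon_1$, and let $D$ be the set of rational $\pi_1$ with $\pi_1(f(\theta)\mid\theta)\ge1-\epsilon$ for all $\theta$. It is compact and convex, and it contains $f$. By that lemma and Step 1 of Section A.6, the continuous map
$$\pi_1\mapsto\mathscr R_1\big[(1-\eta)\mathscr R_2[\pi_1]+\eta\upsilon\big]$$
sends $D$ into itself for all $\gamma$ near 1. Brouwer's theorem gives a steady state for each such $\gamma$.

A limit point as $\gamma\to1$ is $(\delta,\eta)$-stable. It has $\pi_1\in D$ and $\pi_2^s=\alpha_s$ for $s\in f(\Theta)$. Letting $\epsilon,\eta\to0$ proves sufficiency. The generic statement follows from Proposition 1(c), since there are finitely many pure paths. ∎

### A.9 Proofs of Theorem 4 and Corollary 2

*Theorem 4.* **Step 1: The stages.** Put $z_\theta=p(\theta)/\lambda(\theta)$. Give the types ranks $1,\dots,|\Theta|$ in weakly increasing order of $z_\theta$. For a large integer $B$, let
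$$j_\theta=\lfloor Bz_\theta\rfloor+\operatorname{rank}(\theta),\qquad m=\max_\theta j_\theta.$$
The numbers $j_\theta$ are distinct.

Let $Q_{j_\theta}$ consist of a pure action minimizing $u^s_\theta$ and, for each $\theta'$ with $z_{\theta'}>z_\theta$, a conjecture from condition 2 of pairwise divinity. By the extreme-point argument in Step 3 of Section A.6, we may take each of these conjectures to use at most two actions. For every other $j\le m$, let $Q_j$ be the set of all pure actions. All these conjectures are refutable for $\alpha=\pi_2^s$. Moreover,
$$v^{j_\theta}_\theta<u^*_\theta,\qquad\text{and}\qquad v^j_\theta>u^*_\theta\ \text{ for }1\le j\le\lfloor Bz_\theta\rfloor.\tag{5}$$
The first inequality uses $u^s_\theta(\alpha)<u^*_\theta$. For the second, either $Q_j$ contains all pure actions and condition 1 applies, or $j=j_{\theta''}$ for a type with $z_{\theta''}<z_\theta$.

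Choose $\xi$ so that (5), and the inequalities $u^r_\theta(\pi_2^r)<u^*_\theta$ for $r\ne f(\theta)$, hold with margin greater than $2\xi$. Let $g^s$ be the prior from Lemma 3.

**Step 2: The other signals.** For $r\ne s$, let $g^r$ be Dirichlet with total weight $(1-\delta)^{-2}$ and an interior mean within $\xi/3$ of $\pi_2^r$. For $\delta$ near 1, Chebyshev's inequality and Lemma 1(a) and (b) put each initial index within $\xi$ of $u^r_\theta(\pi_2^r)$.

If $f$ uses $r$, the response is pure. The posterior mean then only moves toward $\pi_2^r$ and the total weight only grows, so this bound holds forever. Thus type $\theta$ never sends a signal other than $s$ and $f(\theta)$.

**Step 3: Counting experiments.** Let $X_\theta$ be the number of times a sender of type $\theta$ would send $s$ if she never died. Suppose all samples for $s$ are typical, which has probability at least $1-r_T$. By (5) and Lemma 3, she sends $s$ in each of her first $\lfloor Bz_\theta\rfloor T$ periods, and $X_\theta\le j_\theta T$.

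In every event, Lemma 3(c) implies that she never sends $s$ after a typical sample of size at least $(m+1)T$. So $X_\theta$ is at most $(m+1)T$ plus the number of atypical sample sizes. Using (3),
$$(1-r_T)\gamma^{mT}\lfloor Bz_\theta\rfloor\ \le\ \frac{\mathscr R_1[\pi_2](s\mid\theta)}{(1-\gamma)T}\ \le\ \frac{\mathbb EX_\theta}{T}\ \le\ j_\theta+(m+2)r_T.$$
The upper bound shows that $\mathscr R_1[\pi_2]\to f$ as $\gamma\to1$.

Divide through by $B$. Choose $B$ large, then $T$ large, then any $\delta$ close enough to 1, and finally any $\gamma$ close enough to 1. Both bounds are then as close to $z_\theta$ as we wish. Since $\lambda(\theta)z_\theta=p(\theta)$, Bayes' rule gives the result. ∎

*Corollary 2.* A lattice-rational strategy never assigns **In** to a type with $\max_qu^{\mathbf{In}}_\theta(q)<u^*_\theta$. By Theorem 1(a) and Proposition 2(a), every distribution of entrants therefore lies in the set that RCE permits, which is closed.

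Conversely, let $p$ lie in that set. By the definition of $\succsim_{\mathbf{In}}$, conditions 1 and 2 of pairwise divinity hold with weak payoff inequalities. For generic payoffs, none of the numbers
$$\max_qu^{\mathbf{In}}_\theta(q)-u^*_\theta,\qquad\max_q\min\{u^{\mathbf{In}}_{\theta'}(q)-u^*_{\theta'},\ u^*_\theta-u^{\mathbf{In}}_\theta(q)\}\quad(\theta\ne\theta')$$
is zero, because each moves one for one along a fixed direction in $c$. So the inequalities can be made strict, and $p$ is pairwise divine.

Responses to **Out** do not affect any index, so Step 2 above applies whether or not they are pure. Theorem 4 completes the proof. ∎
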